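# OPTIMAL ATTENTION MERGING AND THE PRICE OF EXACTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blockwise attention needs a small state that survives merging. Exponential-polynomial generators have an exact one, while sparse maps such as entmax are computed in several passes. What does merging cost for other attention shapes, at accuracy $\varepsilon$ and context length $n$? For generators that are monotone of order $k>1$, we prove that $\Theta(\varepsilon^{-1/k}\log n)$ value vectors are sufficient and, in the worst case, necessary. One deterministic summary attains this count on every merge tree and lets the generator be chosen afterwards. The same law gives $\Theta(\varepsilon^{-(1-1/\alpha)}\log n)$ for $\alpha$-entmax. We then show that exact merging cannot approach these counts. Any permutation-invariant map within $1/8$ of sparsemax attention needs $\Omega(n^{2/5}/\log n)$ value vectors to merge exactly, or $\Omega(n^{2/5})$ bits under arbitrary encoders. We determine this exponent for every $\alpha>1$. Allowing the approximation error to depend on merge order therefore reduces the state exponentially.

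## 1 INTRODUCTION

An attention kernel can read its context once, or split it across devices, when partial results combine without revisiting tokens. For softmax, one value vector per query is enough (Milakov & Gimelshein, 2018; Dao, 2024). Anonymous (2027) extends this to exponential-polynomial generators and finds their exact state count. Many useful maps lie outside that family. Sparsemax and entmax cut off low scores at a threshold that later tokens can move, and a recent kernel for them makes separate passes for the maximum, a histogram, threshold refinement and the output (Gonçalves et al., 2026). How much state would a single pass need?

One approach replaces the target by a nearby map that merges exactly, for example by adding rates, moments or cached tokens. Another keeps the target and lets each merge discard a little information. We determine the cost of both.

First, the optimal count for approximate merging is set by the generator's order of monotonicity. The construction stores coupled moments in dyadic score cells, and coarsens a cell when higher-scoring tokens can pay for the error. These payments form a geometric series over cell widths, so nothing accumulates with merge depth. A quantitative continuation argument gives the matching lower bound.

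Second, every exactly mergeable approximation of entmax needs polynomial state. If the output ignores order, two blocks with the same state can be exchanged anywhere in a list, any number of times. Repeated exchanges turn a negligible loss into a large one.

Table 1: Retained value vectors. The last column takes $\varepsilon$ fixed and is tight within a factor $\log n$.

| Attention map | Approximate merging | Exact merging of a nearby map |
|---|---|---|
| $k$-monotone generators | $\Theta(\varepsilon^{-1/k}\log n)$ | |
| Mixture generators | $\Theta(\log(1/\varepsilon)\log n)$ | |
| Sparsemax | $\Theta(\varepsilon^{-1/2}\log n)$ | $n^{2/5}$ |
| 1.5-entmax | $\Theta(\varepsilon^{-1/3}\log n)$ | $n^{2/7}$ |
| $\alpha$-entmax | $\Theta(\varepsilon^{-(1-1/\alpha)}\log n)$ | $n^{2(\alpha-1)/(3\alpha-1)}$ |

## 2 PROBLEM SETUP

For a fixed query, a token has a score $s_i\in\mathbb R$ and a value $v_i\in\mathbb R^D$ with $\|v_i\|\le1$. The norm is arbitrary, except that bit counts use the maximum norm. Lists have at most $n\ge2$ tokens, and $m=\max_i s_i$. Attention returns $\sum_iw_iv_i$.

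**Generators.** A function $h\ge0$ on $(-\infty,0]$ with $h(0)>0$ gives weights $w_i=h(s_i-m)/\sum_jh(s_j-m)$. For real $k>1$, put $p=k-1$ and call $h$ *$k$-monotone* if

$$h(t)=c+\int(t-\tau)_+^p\,d\nu(\tau),\qquad c\ge0,\quad\nu\ge0.\tag{1}$$

These are the multiply monotone functions of Williamson (1956), reflected. The case $k=2$ covers all continuous, nondecreasing, convex generators. A *mixture generator* is $h(t)=\int_{[0,\infty)}e^{at}d\mu(a)$ with $\mu\ge0$. It is $k$-monotone for every $k$, because $\Gamma(k)e^{at}=a^k\int(t-\tau)_+^pe^{a\tau}d\tau$ for $a>0$.

**Entmax.** For $\alpha>1$, put $p=1/(\alpha-1)$, so that $k=\alpha/(\alpha-1)$. After absorbing a factor $\alpha-1$ into the scores, $\alpha$-entmax (Peters et al., 2019) has weights

$$w_i=(s_i-\tau)_+^p,\qquad\text{where }\tau\text{ solves }Z(\tau):=\sum_i(s_i-\tau)_+^p=1.\tag{2}$$

Sparsemax (Martins & Astudillo, 2016) is the case $\alpha=2$.

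**Summaries.** A summary consists of deterministic rules that encode a token, merge two states and decode a state. The rules may depend on $n$ and $\varepsilon$. The summary is *$\varepsilon$-accurate* if it decodes to within $\varepsilon$ of the attention output for every list and every merge tree.

Following Anonymous (2027), a summary is *value-linear with $r$ vectors* if each state holds score-only data and at most $r$ linear combinations of the values. The coefficients may depend on the scores and the tree. The decoder may be nonlinear. Our lower bounds on $r$ allow unlimited score-only data, and our constructions use $O(r)$ scalars.

A summary is *order-free* if its decoded output depends only on the multiset of tokens. Equivalently, it is an exact merge rule for some permutation-invariant map. Online softmax and the moment summaries of Anonymous (2027) are order-free.

Implicit constants depend only on $k$. Both of our constructions use the following estimate. Let $q=\lceil p\rceil+2$. For an interval $I=[a_I,b_I)$ and $\tau\le a_I-|I|$, let $\pi_{I,\tau}$ be the Taylor polynomial of $(s-\tau)^p$ at $a_I$ of degree $q-1$. For $\tau>a_I-|I|$, let $\pi_{I,\tau}=0$.

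**Lemma 1 (Local polynomials).** *Put $e_I(\tau)=\sup_{s\in I}|(s-\tau)_+^p-\pi_{I,\tau}(s)|$. Then $e_I(\tau)=0$ when $b_I\le\tau$. Over any partition of the line into intervals of width $\omega$,*

$$\sum_Ie_I(\tau)\le2^{p+2}\omega^p.$$

*Proof.* The first claim is immediate. At most two intervals have $|a_I-\tau|<\omega$, and each has error at most $(2\omega)^p$. For each $j\ge1$, one interval has $a_I-\tau\in[j\omega,(j+1)\omega)$. Since $|\binom pq|\le1$, its Taylor remainder is at most $\omega^q(j\omega)^{p-q}\le\omega^p/j^2$. Summing gives the bound. □

## 3 THEORY

### 3.1 APPROXIMATE STATE REQUIREMENTS

**Theorem 1 (Optimal state count).** *Fix $k>1$, or $\alpha>1$. Let $\varepsilon$ be sufficiently small and $n\ge\varepsilon^{-3}$. The least number of vectors in an $\varepsilon$-accurate value-linear summary is*

*(a) $\Theta(\varepsilon^{-1/k}\log n)$ for the worst $k$-monotone generator, on integer scores in $[-n,n]$;*

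*(b) $\Theta(\varepsilon^{-(1-1/\alpha)}\log n)$ for $\alpha$-entmax, on arbitrary real scores;*

*(c) $\Theta(\log(1/\varepsilon)\log n)$ for the worst mixture generator, on integer scores in $[-n,n]$.*

*In (a) and (c), one summary serves the whole class, and only the decoder needs $h$. Under arbitrary encoders, $D$ times each lower bound is a lower bound on the number of state bits.*

Integer scores model fixed-point logits, since both generator classes are invariant under a change of unit. The upper bounds hold for all $n$ and all $\varepsilon\le1/2$ if $\log n$ is replaced by $\log(n\Lambda)$ for integer scores of range $\Lambda$, and by $\log(n/\varepsilon)$ for entmax.

#### 3.1.1 CELL-BASED CONSTRUCTION

Take integer scores, a window length $\Lambda\ge1$ and a relative tolerance $\eta\le1$. Set

$$\beta=\tfrac12\min(p,1),\qquad\delta=\tfrac12(\beta\eta/4)^{1/k},\qquad\psi(y)=\begin{cases}y^\beta,&y\ge1,\\0,&y<1.\end{cases}$$

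A *cell* is a dyadic interval $I=[a_I,b_I)$ of width $1,2,4,\dots$. Each retained token is assigned to one cell containing its score, initially its unit cell. Occupied cells may be nested. The state holds $m$ and, for each occupied cell, the moments

$$S_{I,j}=\sum_{i\text{ assigned to }I}(s_i-a_I)^j,\qquad U_{I,j}=\sum_{i\text{ assigned to }I}(s_i-a_I)^jv_i,\qquad0\le j<q.\tag{3}$$

Write $n_I=S_{I,0}$. The contents of a cell can be moved to its parent by the binomial recentering that Anonymous (2027) uses for block maxima. Define the *capacity* of a cell $P$ from the current state by

$$c(P)=\delta\sum_Jn_J\,\psi\!\left(\frac{\delta(a_J-b_P)}{|P|}\right).\tag{4}$$

**Algorithm 1 (Merge two summaries).**

1. Add the moments cell by cell, and keep the larger maximum $m$.
2. Delete every cell with $b_I\le m-\Lambda$.
3. While an occupied cell $I$ with parent $P$ has $n_I+n_P\le c(P)$, move the contents of $I$ into $P$.

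Every cell of width at least two satisfies the invariant

$$n_I\le\delta\sum_i\psi\!\left(\frac{\delta(s_i-b_I)}{|I|}\right),\tag{5}$$

where the sum includes deleted tokens. Both sides of (5) add in step 1. Step 2 can only lower the left side. Step 3 preserves (5) because $\psi$ is nondecreasing and $a_J\le s_i$ for every token assigned to $J$.

After step 2, occupied cells have $b_I>m-\Lambda$, and step 3 preserves this. If such a cell has width at least two, (5) supplies a score at least $b_I+|I|/\delta$. Hence all occupied cells have $|I|\le\Lambda$, and the loop terminates.

For a threshold $\tau$, give a token assigned to $I$ the approximate weight $\hat f_i(\tau)=\pi_{I,\tau}(s_i)$. In unit cells use the exact weight $(a_I-\tau)_+^p$, and for deleted tokens use zero. The moments determine both $\sum_i\hat f_i(\tau)$ and $\sum_i\hat f_i(\tau)v_i$.

**Lemma 2 (Accuracy on every tree).** *If no deleted score exceeds $\tau$, then*

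$$\sum_i\big|\hat f_i(\tau)-(s_i-\tau)_+^p\big|\le\eta Z(\tau).$$

*Proof.* The error is at most $\sum_{|I|\ge2}n_Ie_I(\tau)$, and only cells with $b_I>\tau$ contribute. For these cells, replace $b_I$ by $\tau$ in (5). Put $d_i=(s_i-\tau)_+$ and apply Lemma 1 at each dyadic width $\omega$. The error is at most

$$2^{p+2}\delta\sum_i\ \sum_{\omega\le\delta d_i}\omega^{p-\beta}(\delta d_i)^\beta\ \le\ \frac{2^{p+2}\delta^{p+1}}{1-2^{-(p-\beta)}}\sum_id_i^p.$$

Since $p-\beta\ge\beta$ and $1-2^{-\beta}\ge\beta/2$, this is at most $(4/\beta)(2\delta)^kZ(\tau)=\eta Z(\tau)$. □

Counting cells separately at each width would lose a logarithm. The next argument counts all widths with one integral.

**Lemma 3 (Size).** *After a merge, at most $96\,\delta^{-1}(\beta^{-1}\ln n+\ln4\Lambda)$ cells are occupied.*

*Proof.* For each retained token, let $x_i$ be the left endpoint of its cell. Define

$$F(x)=\sum_i(x_i-x)_+^\beta,\qquad G(x)=\sum_{x_i>x}(x_i-x)^{\beta-1}.$$

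The function $F$ is locally absolutely continuous, with $F'=-\beta G$ almost everywhere.

Let $\mathcal P$ be the set of parents of occupied cells. For $P\in\mathcal P$, let $N_P$ count the tokens assigned to $P$ or its children. Termination gives $N_P>c(P)$, and each token is counted in at most two of the $N_P$. Put $L_P=|P|/\delta$ and $\Sigma_P=[a_P-2L_P,\ a_P-L_P]$. We claim that, wherever $F(x)>0$,

$$\sum_{P\in\mathcal P:\ x\in\Sigma_P}\frac1{L_P}\le\frac{48}{\delta}\,\frac{G(x)}{F(x)}.\tag{6}$$

Fix $x$ and let $\lambda=F(x)/G(x)$. At each width, at most $2/\delta$ cells have $x\in\Sigma_P$. The cells with $L_P\ge\lambda/8$ therefore contribute at most $32/(\delta\lambda)$.

Now suppose $x\in\Sigma_P$ and $L=L_P<\lambda/8$. Tokens with $x<x_i<b_P+L$ lie within $4L$ of $x$, so they contribute at most $4LG(x)<F(x)/2$ to $F(x)$. Tokens with $x_i\ge b_P+L$ satisfy $x_i-x\le4(x_i-b_P)$. By (4),

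$$F(x)/2\le(4L)^\beta c(P)/\delta\le(4L)^\beta N_P/\delta.$$

Each token counted in $N_P$ has $0<x_i-x\le4L$. These tokens thus contribute at least $N_P(4L)^{\beta-1}\ge\delta F(x)/(8L)$ to $G(x)$. Over all such $P$, the contributions total at most $2G(x)$. Hence $\sum1/L_P\le16/(\delta\lambda)$ for these cells, which proves (6).

The left side of (6) integrates to $|\mathcal P|$. Let $x^*=\max_i x_i$. Every $P\in\mathcal P$ has $2\le|P|\le2\Lambda$, $a_P\le x^*$ and $b_P>x^*-\Lambda$. So every $\Sigma_P$ lies in $[x^*-7\Lambda/\delta,\ x^*-2/\delta]$. On this interval, $F$ lies between $(2/\delta)^\beta$ and $n(7\Lambda/\delta)^\beta$. Integrating (6) gives $|\mathcal P|\le48\,\delta^{-1}(\beta^{-1}\ln n+\ln4\Lambda)$. Each parent has two children. □

**Generator readout.** Let $\Lambda$ bound the score range, so that nothing is deleted. For $h$ as in (1), set $\hat h_i=c+\int\hat f_i(m+\tau)\,d\nu(\tau)$. On each cell this is a polynomial in $s_i$ of degree below $q$. The coefficient integrals converge because their integrands are $O((a_I-m-\tau)_+^p)$. Integrating Lemma 2 gives

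$$\sum_i|\hat h_i-h(s_i-m)|\le\eta\sum_ih(s_i-m).$$

The readout $\sum_i\hat h_iv_i/\sum_i\hat h_i$ therefore has error at most $2\eta/(1-\eta)$. Taking $\eta=\varepsilon/3$ proves the upper bound in (a).

For $k\ge2$ we have $\beta=1/2$, so the vector count is at most an absolute constant times $k\varepsilon^{-1/k}\log(n\Lambda)$. Taking $k=2+\ln(1/\varepsilon)$ proves the upper bound in (c). Section 4 gives the readout for (b).

#### 3.1.2 STATE LOWER BOUND

Anonymous (2027) bounds exact state by the rank of a matrix of continuations. For approximate merging we need that matrix to have a bounded inverse. A *completion* of a block is a list made of copies of the block and zero-valued tokens.

**Lemma 4 (Stable continuations).** *Suppose a block has fixed scores and scalar values in $[-1,1]$ that depend linearly on $z\in[-1,1]^R$. Suppose $R$ completions have outputs $(Kz)_1,\dots,(Kz)_R$, and $\|Kz\|_\infty>\varepsilon$ whenever $\|z\|_\infty=1$. Then an $\varepsilon$-accurate value-linear summary needs $R$ vectors, and any $\varepsilon$-accurate summary needs $RD$ bits.*

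*Proof.* The state of the block determines a state for each completion. With fewer than $R$ vectors, some $z$ with $\|z\|_\infty=1$ is annihilated by all retained combinations. Then $z$ and $-z$ share a state, although their outputs differ by more than $2\varepsilon$ on some completion.

For bits, distinct sign vectors $z,z'$ have $\|(z-z')/2\|_\infty=1$, so they need distinct states. Using a separate sign vector in each value coordinate gives $2^{RD}$ states. □

Appendix A constructs such blocks for (a) and (b). Each of $\Omega(\log n)$ score octaves contains $\Omega(\varepsilon^{-1/k})$ groups of tokens. The values in a group form a finite difference, so the group is nearly invisible unless the threshold falls inside it. Appendix B treats (c), where $K$ is a rescaled Cauchy matrix.

### 3.2 THE PRICE OF EXACTNESS

Algorithm 1 is accurate on every tree, but different trees can give slightly different outputs. Removing that dependence is expensive.

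**Theorem 2 (Order-free merging).** *Fix $\alpha>1$, and put $k=\alpha/(\alpha-1)$ and $\rho=(n/\varepsilon)^{2/(2k+1)}$. Suppose $\varepsilon\le1/8$ and $\rho\le n^{2/3}$. For order-free $\varepsilon$-accurate summaries of $\alpha$-entmax:*

*(a) in the value-linear model, $\Omega(\rho/\log n)$ vectors are necessary and $O(\rho)$ suffice;*

*(b) for scores in $[-1,1]$ and values $\pm1$, $\Omega(\rho)$ bits are necessary under arbitrary encoders and $O(\rho\log n)$ suffice.*

The hypothesis on $\rho$ holds for fixed $\varepsilon$ and large $n$. In that regime Algorithm 1 uses only $O(\log^2n)$ bits on the inputs of (b), since it stores $O(\log n)$ integers of polynomial size. The lower bounds cover every permutation-invariant surrogate, including any combination of exponential moments, score-dependent gates and cached top tokens.

#### 3.2.1 EXCHANGE LOWER BOUND

**Lemma 5 (Exchange).** *Suppose an order-free summary gives the same state to two blocks of equal length. Replacing the first by the second inside any list leaves the decoded output unchanged, wherever the tokens of the first block occur.*

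*Proof.* The output does not depend on order or tree, so we may summarize the exchanged tokens first. □

**The test lists.** Let $R=\lfloor\rho/60\rfloor$. We may assume $R\ge1$. Put

$$\gamma=\frac1{4R^k},\qquad x_i=-i\gamma^{1/p},\qquad T=\lceil2\varepsilon/\gamma\rceil.$$

Then $2\varepsilon\le T\gamma\le1/2$. The hypotheses give $\varepsilon R^{k+1/2}\le n/60$ and $R^{3/2}\le n/60$, and hence

$$R\le\frac n{60},\qquad T\sqrt R\le\frac{9n}{60},\qquad R\sqrt T\le\frac{3n}{60}.\tag{7}$$

A *$j$-list* has one token at each of $x_1,\dots,x_{j-1}$, exactly $T$ tokens at $x_j$, any number at $x_{j+1},\dots,x_R$, and one closing token. At threshold $x_{j+1}$, the tokens other than the closing one have total weight at most $R^k\gamma+T\gamma\le3/4$. Choose the closing score so that it supplies the remaining weight. The entmax threshold is then exactly $x_{j+1}$. Each token at $x_j$ has weight $\gamma$, and lower tokens have weight zero. All scores lie in $[-1,1]$.

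We will flip all $T$ values at $x_j$ by exchanges. Each exchange also disturbs lower tokens, so the list must hold a reserve of them. Repeating a single exchange could require $TR$ reserve tokens. We choose different exchanges whose disturbances mostly cancel.

*Proof of the lower bound in (b).* Place one token at each of $x_1,\dots,x_R$, with uniformly random values $v\in\{\pm1\}^R$. Let $\sigma$ be the state of this block under a fixed tree. Suppose that $\sigma$ takes at most $2^{R/2}$ values.

Let $\mathcal F_j$ be generated by $\sigma,v_1,\dots,v_j$, and put $V_j=\operatorname{Var}(v_j\mid\mathcal F_{j-1})$. The chain rule gives $\sum_jH(v_j\mid\mathcal F_{j-1})=H(v\mid\sigma)\ge R/2$. Binary entropy satisfies $H_2(u)\le2\sqrt{u(1-u)}$, so $\sum_j\mathbb E\sqrt{V_j}\ge R/2$. By Jensen's inequality,

$$\sum_j\mathbb EV_j\ge R/4.\tag{8}$$

Where $V_j>0$, define

$$d^{(j)}=\tfrac12\big(\mathbb E[v\mid\mathcal F_{j-1},v_j=1]-\mathbb E[v\mid\mathcal F_{j-1},v_j=-1]\big),$$

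and put $d^{(j)}=0$ elsewhere. The martingale $\mathbb E[v\mid\mathcal F_j]$ has increments $(v_j-\mathbb E[v_j\mid\mathcal F_{j-1}])\,d^{(j)}$. Their orthogonality gives

$$\sum_j\mathbb E\big[V_j\|d^{(j)}\|_2^2\big]\le\mathbb E\|v\|_2^2=R.\tag{9}$$

By (8) and (9), there are an index $j$ and an atom of $\mathcal F_{j-1}$ on which $V_j>0$ and $d=d^{(j)}$ satisfies $\|d\|_2\le2$.

Draw $T$ independent pairs $(v^t,\tilde v^t)$ from this atom, conditioned on $v^t_j=1$ and $\tilde v^t_j=-1$. All these blocks have the same state and the same first $j-1$ values. For $i>j$, let

$$X_i=\max_{t\le T}\Big|\sum_{u\le t}\tfrac12(v_i^u-\tilde v_i^u)\Big|.$$

The summands are independent, with mean $d_i$ and variance at most one. Doob's $L^2$ inequality gives $\mathbb EX_i\le T|d_i|+2\sqrt T$. Fix an outcome with $\sum_{i>j}X_i\le2T\sqrt R+2R\sqrt T$.

Form a $j$-list with the common first $j-1$ values, value $+1$ on all $T$ tokens at $x_j$, and $X_i+1$ tokens of each sign at every $x_i$ with $i>j$. Give the closing token value $+1$. By (7), the length is at most

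$$T+2R+4T\sqrt R+4R\sqrt T+1\le n.$$

For $t=1,\dots,T$, replace a copy of $v^t$ by $\tilde v^t$. A copy is always present: a positive token remains at $x_j$, and by the definition of $X_i$ both signs remain at every lower score. Lemma 5 shows that the decoded output never changes. The true output falls by $2T\gamma\ge4\varepsilon$, which contradicts $\varepsilon$-accuracy. The state therefore needs more than $R/2$ bits. □

Real linear combinations need not produce collisions between sign vectors, so (a) requires a separate choice of exchanges. Appendix C gives it.

#### 3.2.2 ATTAINING THE EXPONENT

Cache the $r$ largest distinct scores. The threshold cannot lie more than $r^{-1/p}$ below the smallest of them, so uncached tokens matter only in a window of that width. On a unit window, $O(r)$ fixed features approximate every truncated power uniformly to within $O(r^{-p-1/2})$. Rescaling to the smaller window gains a factor $1/r$. The total error is $O(nr^{-k-1/2})$, which is at most $\varepsilon$ for some $r=O(\rho)$. Appendix D supplies the features, the merge rule and the full proof.

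## 4 METHOD

**One-pass entmax.** The following procedure proves the upper bound in Theorem 1(b). Moving the threshold changes all weights in the same direction, so

$$\sum_i\big|(s_i-\tau)_+^p-(s_i-\tau')_+^p\big|=|Z(\tau)-Z(\tau')|.\tag{10}$$

Let $\eta=\varepsilon/8$, and let $\Lambda$ be the least power of two with $n\max(p,1)\Lambda^{-\min(p,1)}\le\eta$. Round each score down to a multiple of $1/\Lambda$. At the original threshold, where $s_i-\tau\le1$, rounding changes the weights by at most $\eta$ in total. By (10), readjusting the threshold costs at most another $\eta$. From now on, $m$ and $Z$ refer to the rounded scores.

Run Algorithm 1 in units of $1/\Lambda$. Deleted scores are below $m-1$, and the true threshold lies in $[m-1,m]$. On that interval, Lemma 2 gives $|\hat Z-Z|\le\eta Z$, where $\hat Z=\sum_i\hat f_i$.

Bisect until $|\hat Z(\hat\tau)-1|\le2\eta$. When this test fails, $\hat Z-1$ and $Z-1$ have the same sign. The test succeeds near the true threshold, so bisection terminates. Return $\sum_i\hat f_i(\hat\tau)v_i$.

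At the accepted point, $Z(\hat\tau)\le(1+2\eta)/(1-\eta)\le2$. Thus the polynomial weights cost at most $2\eta$, and $|Z(\hat\tau)-1|\le4\eta$. With (10) and the rounding error, the total is at most $8\eta=\varepsilon$. Since $\log\Lambda=O(\log(n/\varepsilon))$, Lemma 3 gives $O(\varepsilon^{-1/k}\log(n/\varepsilon))$ vectors.

**Two- and three-moment cells.** For integer $p$, the polynomials $\pi_{I,\tau}$ have degree at most $p$, so higher moments can be omitted. Sparsemax needs two value vectors per cell, and a cell well above the threshold contributes $U_{I,1}+(a_I-\tau)U_{I,0}$. For 1.5-entmax, three vectors per cell suffice.

**Merely monotone generators.** On integer scores, every nondecreasing generator has the form (1) with $p=0$, reading $y_+^0$ as the indicator of $y>0$. Run Algorithm 1 with $\beta=1/\log_2(2\Lambda)$. Then (5) gives $n_I\le2\delta Z(\tau)$ for non-unit cells with $b_I>\tau$. Summing Lemma 1 over at most $\log_2\Lambda$ widths gives relative error at most $8\delta\log_2\Lambda$. On the scores of Theorem 1(a), Lemma 3 therefore yields $O(\varepsilon^{-1}\log^3n)$ vectors for every monotone generator.

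## 5 RELATED WORK

**Attention states.** The closest work is Anonymous (2027), from which we take the value-linear model, the continuation method and binomial recentering. Its state counts concern exact merging of exponential polynomials. AdaSplash and AdaSplash-2 compute entmax in several passes, and the latter initializes the threshold from a uniform score histogram (Gonçalves et al., 2025; 2026). Chen et al. (2026) and He & Yu (2026) bound the state of softmax attention when the query is unknown. Here the query is known, and the uncertainty comes from the attention map's response to later tokens.

**Streaming summaries.** Our merge model is that of Agarwal et al. (2012). Moving counts up a dyadic tree under a capacity rule is the q-digest idea (Shrivastava et al., 2004), adapted to relative error by Cormode et al. (2006). With scores read as timestamps, generator attention is a time-decayed average. Cohen & Strauss (2003) and Cormode et al. (2008) reduce such sums to sliding windows, at a cost linear in $1/\varepsilon$.

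Adaptive dyadic polynomial approximation goes back to Birman & Solomyak (1967). The exponent $1/(p+1)$ appears, up to logarithms, for hinge sums with additive error (Andoni et al., 2020) and for two-sided sums of odd powers (Li et al., 2023). Those guarantees do not control a normalized one-sided sum, whose denominator can be tiny. The capacity (4) and Lemmas 2 and 3 provide that control with the optimal single logarithm.

**Order independence.** Ganguly (2008) derives lower bounds from path-independent automata for streams with deletions. Theorem 2 has no deletions available and must account for list length, which determines its exponent. The conditioning in (8) and (9) is related to correlation rounding (Raghavendra & Tan, 2012). Appendix C uses the elliptical potential argument (Abbasi-Yadkori et al., 2011). Lemma 6 is a version of classical Sobolev width estimates (Kashin, 1977; Höllig, 1979), proved with polynomial codes as in deterministic sketching (Nelson et al., 2014).

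## 6 CONCLUSION

Monotonicity of order $k$ gives an optimal merging cost of $\Theta(\varepsilon^{-1/k}\log n)$ value vectors, and local coupled moments attain it. At fixed accuracy, entmax can therefore be evaluated in one pass, or over any partition of the context, with logarithmic state. No exactly mergeable permutation-invariant surrogate can do the same, because its state must grow polynomially with the context length.

## LIMITATIONS

The results concern a fixed query and are asymptotic. We report no kernel measurements, and the constants are not optimized. The entmax lower bounds apply to deterministic summaries. The lower bound in Theorem 1(b) merges large blocks, so a purely sequential algorithm might improve its $\log n$ factor. Logarithmic gaps remain in Theorem 2, and we do not determine the optimal count at $k=1$.

## A CONTINUATIONS FOR TRUNCATED POWERS

### A.1 The block

For positive integers $M$ and $J$, list the $R=JM$ numbers $2^\ell u$, with $0\le\ell<J$ and $M\le u<2M$, as $y_1<\dots<y_R$. When $y_j=2^\ell u$, put $\Delta_j=2^\ell$. Then $y_{j+1}=y_j+\Delta_j$, and $\Delta_j$ is nondecreasing. Let $B=4\,q!$ and $\Lambda=2^JMB$.

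For each $i=0,\dots,q$, group $j$ contains $\Delta_j$ tokens with

$$\text{score }-(By_j+i\Delta_j),\qquad\text{value }(-1)^i2^{-q}\tbinom qi z_j.$$

The block has at most $\Lambda$ tokens, and its scores are integers in $[-\Lambda,0]$. Put $\tau_j=-(By_j+\Delta_j)$, $Z_j=Z(\tau_j)$ and $Y_j=\sum_i(s_i-\tau_j)_+^pv_i$.

Groups after $j$ contribute nothing to $Y_j$, and group $j$ contributes $2^{-q}\Delta_j^kz_j$. A group $g<j$ contributes $2^{-q}\Delta_gz_g$ times a $q$-th difference of $x^p$ with step $\Delta_g$. All arguments in this difference are at least $(j-g)B\Delta_g-q\Delta_g\ge(j-g)B\Delta_g/2$. The $q$-th derivative of $x^p$ has magnitude at most $q!\,x^{p-q}$, and $q-p\ge2$. For $\|z\|_\infty\le1$, the earlier groups therefore contribute at most

$$2^{-q}\Delta_j^k\sum_{g<j}\frac{4\,q!}{B^2(j-g)^2}\le\tfrac12\,2^{-q}\Delta_j^k$$

in magnitude. If $|z_j|=1$, then $Y_j$ has the sign of $z_j$, and $|Y_j|\ge2^{-q-1}\Delta_j^k$.

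At most $2(q+1)M\Delta_j$ tokens lie above $\tau_j$, and each has weight at most $(2MB\Delta_j)^p$. Hence $|Y_j|/Z_j\ge c_kM^{-k}$ for a constant $c_k>0$. Taking $M=\lfloor(c_k/4\varepsilon)^{1/k}\rfloor$ gives

$$|Y_j|/Z_j\ge4\varepsilon\qquad\text{whenever }|z_j|=\|z\|_\infty=1.\tag{11}$$

We also have $1\le Z_j\le\Lambda^k$.

### A.2 The completions

**Generators.** Use $h(t)=(\Lambda+t)_+^p$. Take $N=\lceil\Lambda^p\rceil$ copies of the block, and append a zero-valued token at score $\tau_j+\Lambda\ge0$. This token is the maximum, so the output is $NY_j/(\Lambda^p+NZ_j)$. Its magnitude is at least $|Y_j|/(2Z_j)$.

**Entmax.** Multiply all scores and thresholds by $\Lambda^{-k/p}$, which divides the weights by $\Lambda^k$. Take $N_j=\lfloor\Lambda^k/Z_j\rfloor$ copies. At the rescaled $\tau_j$, their total weight lies in $[1/2,1]$. Append one zero-valued token that supplies the remaining weight. The rescaled $\tau_j$ is then the entmax threshold, and the output $N_jY_j/\Lambda^k$ has magnitude at least $|Y_j|/(2Z_j)$.

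In both cases, (11) verifies the hypothesis of Lemma 4, and each completion has at most $2\Lambda^{k+1}$ tokens. Choose the largest $J$ with $2\Lambda^{k+1}\le n$. Since $(MB)^{k+1}=O(\varepsilon^{-2})=O(n^{2/3})$, we have $J=\Omega(\log n)$. Thus $R=\Omega(\varepsilon^{-1/k}\log n)$, which proves the lower bounds in Theorem 1(a) and (b). □

## B CONTINUATIONS FOR MIXTURE GENERATORS

Use $h(t)=1/(1-t)=\int_0^\infty e^{at}e^{-a}da$. Take the nodes $y_j$ of Appendix A.1 with $M=\lfloor\ln(1/\varepsilon)/50\rfloor$. Put $X=2^JM$ and $\theta=1/(4M)$, so that $y_j\le X$ and $y_{j+1}/y_j\ge e^\theta$.

Place $\mu_j=\lceil\sqrt{Xy_j}\rceil$ tokens of value $z_j$ at score $-y_j$. Appending a zero-valued token at score $y_i-1$ gives the output $(Kz)_i$, where

$$K_{ij}=\frac{C_{ij}\mu_j}{Z_i},\qquad C_{ij}=\frac1{y_i+y_j},\qquad Z_i=1+\sum_jC_{ij}\mu_j.$$

The growth of the nodes gives

$$\sum_j\frac{\sqrt{y_iy_j}}{y_i+y_j}\le\sum_je^{-\theta|i-j|/2}\le1+\frac4\theta\le17M.\tag{12}$$

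It follows that $Z_i\le35M\sqrt{X/y_i}$. The inverse of the Cauchy matrix $C$ is (Schechter, 1959)

$$(C^{-1})_{ij}=\frac{4y_iy_j}{y_i+y_j}\,Q_iQ_j,\qquad Q_i=\prod_{l\ne i}\frac{y_i+y_l}{y_i-y_l}.$$

Moreover,

$$\ln|Q_i|\le2\sum_{d\ge1}\ln\coth\frac{\theta d}2\le2\int_0^\infty\ln\coth\frac{\theta x}2\,dx=\frac{\pi^2}{2\theta}\le20M.$$

Therefore

$$|(K^{-1})_{ij}|=\frac{|(C^{-1})_{ij}|\,Z_j}{\mu_i}\le140Me^{40M}\frac{\sqrt{y_iy_j}}{y_i+y_j}.$$

By (12), every absolute row sum of $K^{-1}$ is at most $2380M^2e^{40M}<e^{50M}\le1/\varepsilon$. So Lemma 4 applies. Each completion has at most $X^2+1$ tokens, and the largest $J$ with $X^2+1\le n$ is $\Omega(\log n)$. Hence $R=\Omega(\log(1/\varepsilon)\log n)$. □

## C THE VALUE-LINEAR EXCHANGE BOUND

We use the notation of Section 3.2.1 and scalar values. On the block with one token at each of $x_1,\dots,x_R$, the summary retains $\Phi v$ for a fixed matrix $\Phi$. Only $\ker\Phi$ matters, so assume that $\Phi$ has $r$ orthonormal rows. Its columns then satisfy $\sum_i\varphi_i\varphi_i^\top=I$. Put

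$$\lambda=(\gamma/4)^2,\qquad G_j=\lambda I+\sum_{i>j}\varphi_i\varphi_i^\top.$$

We show that $\varphi_j^\top G_j^{-1}\varphi_j>1$ for every $j$. Suppose otherwise, and let $y=G_j^{-1}\varphi_j$. Define $f,g\in\mathbb R^R$ by $f_i=\lambda\varphi_i^\top y$ and $g_i=\mathbf 1[i>j]\,\varphi_i^\top y$. Then $\Phi(f+g)=G_jy=\varphi_j$, and

$$\|f\|_2^2/\lambda+\|g\|_2^2=y^\top G_jy\le1.$$

Let $\mathbf e_j$ be the $j$-th coordinate vector. The vector $u=\frac34T(\mathbf e_j-f-g)$ lies in $\ker\Phi$. Since $\|f\|_2\le\gamma/4$ and $\|g\|_2\le1$, it satisfies

$$|u_i|\le1\ \ (i<j),\qquad|u_j|\le T,\qquad\sum_{i>j}|u_i|\le T\sqrt R.$$

Form a $j$-list with all values zero and with $\max(1,\lceil|u_i|\rceil)$ tokens at $x_i$ for $i>j$. By (7), its length is at most $n$. Write $\mu_i$ for its multiplicity at $x_i$, so that $|u_i|\le\mu_i$ for all $i$. Let $N=\prod_i\mu_i$.

In each of $N$ rounds, select one token at every $x_i$, cycling through the $\mu_i$ tokens there, and add $u_i/N$ to its value. Values remain in $[-1,1]$. Since $u\in\ker\Phi$, each round is an exchange covered by Lemma 5. At the end, the values at $x_i$ sum to $u_i$.

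Let $w_i$ be the weight of one token at $x_i$. We have $w_j=\gamma$, $w_i=0$ for $i>j$, and $\|w\|_2\le1$. The true output is now

$$\sum_iw_iu_i\ge\tfrac34T\big(\gamma-\tfrac\gamma4\big)\ge\tfrac98\varepsilon.$$

The same process with $-u$ gives the opposite true output and the same decoded output. This contradicts $\varepsilon$-accuracy.

Consequently $\det G_{j-1}=(1+\varphi_j^\top G_j^{-1}\varphi_j)\det G_j>2\det G_j$ for every $j$. Since $G_0=(1+\lambda)I$ and $G_R=\lambda I$, we obtain $2^R<(1+256R^{2k})^r$. Hence $r=\Omega(\rho/\log n)$. □

## D THE ORDER-FREE CONSTRUCTION

### D.1 Fixed features

**Lemma 6.** *For every sufficiently large power of two $r$, there are $O(r)$ functions on $[0,1)$ whose span approximates each $(s-\tau)_+^p$, $\tau\in\mathbb R$, uniformly to within $O(r^{-p-1/2})$.*

*Proof.* At level $\ell$, partition $[0,1)$ into intervals of width $\omega_\ell=2^{-\ell}/r$. Let $f_\ell$ equal $\pi_{I,\tau}$ on each interval $I$. Stop at $\ell^*=\lceil(\log_2r)/(2p)\rceil$, where Lemma 1 gives the required accuracy. It remains to approximate $f_{\ell^*}=f_0+\sum_{\ell=1}^{\ell^*}(f_\ell-f_{\ell-1})$.

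Put $\chi_{I,j}(s)=\mathbf 1_I(s)\,((s-a_I)/|I|)^j$ for $j<q$. Keep all $qr$ such functions at level zero, which represents $f_0$ exactly. By Lemma 1 and the equivalence of norms on polynomials of degree below $q$, the coefficients of $f_\ell-f_{\ell-1}$ in the level-$\ell$ functions have $\ell_1$ norm $O(\omega_\ell^p)$.

For $1\le\ell\le\ell^*$, choose a prime $Q_\ell$ between $\sqrt r\,2^{-\ell p/2}$ and twice that number. Then $Q_\ell\ge2^{-p/2}r^{1/4}$, and the level has at most $2r^{1+1/(2p)}$ intervals. So for a constant $d=d(k)$, we can label the intervals by distinct polynomials $g_I$ of degree below $d$ over $\mathbb F_{Q_\ell}$. Keep the $qQ_\ell^2$ features

$$\xi_{x,y,j}=\sum_{I:\ g_I(x)=y}\chi_{I,j},\qquad x,y\in\mathbb F_{Q_\ell}.$$

Distinct labels agree at fewer than $d$ points. Hence $Q_\ell^{-1}\sum_x\xi_{x,g_I(x),j}$ equals $\chi_{I,j}$ on $I$ and has magnitude at most $d/Q_\ell$ elsewhere.

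Level $\ell$ thus costs $O(r2^{-\ell p})$ features and adds error $O(\omega_\ell^p/Q_\ell)=O(r^{-p-1/2}2^{-\ell p/2})$. Both series are geometric. □

### D.2 State, merge and readout

Let $W$ be the power of two in $[r^{-1/p},2r^{-1/p})$. Partition the line into windows $[iW,(i+1)W)$, and rescale the features of Lemma 6 to each window.

**State.** Cache the $r$ largest distinct scores, each with its token count and value sum. If there are fewer than $r$ distinct scores, the cache determines the output exactly. Otherwise let $\zeta$ be the smallest cached score. For the window containing $\zeta$ and the window below it, store $\sum\xi(s_i)$ and $\sum\xi(s_i)v_i$ for every feature $\xi$, summed over the uncached tokens in that window. This state has $O(r)$ vectors and depends only on the multiset of tokens.

**Merge.** A score cached for the union is cached in each block that contains it, so the new cache can be computed. Suppose a token is uncached in block $A$ and lies in one of the two windows of the union. Its score is below $\zeta_A\le\zeta$, so it also lies in one of the two windows of $A$. The new feature sums are therefore obtained from the old sums and from the entries evicted from the caches.

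**Readout.** The entmax threshold satisfies $r(\zeta-\tau)_+^p\le1$, so $\tau\ge\zeta-W$. For any $\tau\ge\zeta-W$, tokens outside the cache and the two windows have weight zero. Cached weights are exact. By Lemma 6, every other weight is approximated to within $O(W^pr^{-p-1/2})=O(r^{-k-1/2})$. A suitable $r=O(\rho)$ makes the total weight error at most $\eta=\varepsilon/8$.

By a fixed rule, choose $\hat\tau\ge\zeta-W$ whose approximate total weight is within $\eta$ of one. Such a point exists, because the true threshold qualifies. Then $|Z(\hat\tau)-1|\le2\eta$, and by (10) the output has error at most $3\eta$. This proves the upper bound in Theorem 2(a).

For (b), first round the scores as in Section 4. Rounding preserves order-freeness and adds error at most $2\eta$. The condition $\rho\le n^{2/3}$ gives $\log(1/\varepsilon)=O(\log n)$. Each of the $O(\rho)$ stored numbers is then a dyadic rational with $O(\log n)$ binary digits. □
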